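# Best-Response-Based Learning in Zero-Sum Stochastic Games: Quartic Sample Complexity and Horizon-Free Last-Iterate Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Zhang, Mazumdar, Ozdaglar, and Wierman showed that value iteration with smoothed best response (VI-SBR), a decentralized payoff-based algorithm, finds an $\epsilon$-Nash equilibrium of a discounted two-player zero-sum stochastic game from $\tilde{\mathcal O}(\epsilon^{-8})$ samples. We prove that the same algorithm, with different parameters, needs only $\tilde{\mathcal O}(\epsilon^{-4})$ samples. The bound holds with high probability, is linear in the number of actions $m$, and does not require aperiodicity. We then give a variant whose policies have normalized Nash gap $\tilde{\mathcal O}((mL\min\{H,L\}^5/k)^{1/4})$ at every round $k$, where $L$ bounds the hitting times and $H=1/(1-\gamma)$. This improves the recent mirror-descent bound of Zhang (2026) in both $m$ and $H$. It is uniform in the discount factor and also covers average-reward games. The proof treats the error of the $q$-function as a Gaussian perturbation of the payoffs and builds that perturbation into the Lyapunov function.

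## 1 Introduction

One of the simplest ways to learn in a game is to estimate the payoff of each action and shift one's policy toward the actions that look best. Leslie and Collins (2003) proposed a payoff-based rule of this kind. Chen et al. (2024) combined it with minimax value iteration to obtain VI-SBR, in which each player sees only the states, its own actions, and its own rewards. Their main theorem gives a sample complexity of $\tilde{\mathcal O}(\epsilon^{-8})$. They ask whether best-response-type algorithms admit a better dependence on the accuracy, the discount factor, and the mixing parameters.

Mirror descent has since reached $\tilde{\mathcal O}(\epsilon^{-4})$ in the same setting (Zhang, 2026), which suggests that best responses may be inherently slower. We show that this is not the case. Our contributions are as follows.

- **Two-Player Zero-Sum Matrix Games.** The algorithm of Leslie and Collins finds an $\epsilon$-Nash equilibrium from $\tilde{\mathcal O}(m\epsilon^{-4})$ samples, with or without explicit exploration (Theorem 2.1). The bounds of Chen et al. are $\tilde{\mathcal O}(m^{11}\epsilon^{-8})$ with exploration and exponential in $1/\epsilon$ without it.

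- **Two-Player Zero-Sum Stochastic Games.** With its update equations unchanged, VI-SBR has sample complexity $\tilde{\mathcal O}(\epsilon^{-4})$ (Theorem 3.2). A variant, relative VI-SBR, has a guarantee at all rounds that does not deteriorate as $\gamma\to1$ and remains valid at $\gamma=1$ (Theorem 3.3). We know of no earlier published last-iterate rate for payoff-based learning in average-reward zero-sum stochastic games.

- **Technical Contributions.** At our stepsizes, the noise in the $q$-function is nearly as large as the softmax temperature, so the estimated best response is not $\epsilon$-accurate. We show that its time average is nevertheless close to the gradient of a convex function, which suffices for a Lyapunov argument. We also show that rarely played actions cost only a logarithmic factor in $1/\epsilon$.

The table compares sample complexities for stochastic games, omitting logarithms. All rows but the first hold with high probability.

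| Result | Algorithm | Samples for Nash gap $\epsilon$ | Guarantee |
|---|---|---|---|
| Chen et al. (2024) | VI-SBR | $m^{21/2}H^{28}\epsilon^{-8}$, times state and mixing factors | final policy |
| Cai et al. (2023) | mirror descent | $\epsilon^{-9-\zeta}$ for any $\zeta>0$, times game factors | all rounds |
| Zhang (2026), Theorem 1 | mirror descent | $m^4LH^9\epsilon^{-4}$ | all rounds |
| Theorem 3.2 | VI-SBR | $mLH^{17}\epsilon^{-4}+mL^2H^{13}\epsilon^{-3}$ | final policy |
| Theorem 3.3 | relative VI-SBR | $mLH^4\min\{H,L\}^5\epsilon^{-4}$ | all rounds |

### 1.1 Related Literature

**Zero-Sum Matrix Games.** Faizal et al. (2024) obtain $\tilde{\mathcal O}(\epsilon^{-8-\zeta})$ for a smoothed best-response scheme without added exploration. For mirror descent, Fiegel et al. (2025) prove an $\tilde{\mathcal O}((m/k)^{1/4})$ bound in $L^2$, and Fiegel et al. (2026) prove an $\tilde{\mathcal O}(k^{-1/4})$ bound at all rounds with high probability. Fiegel et al. (2025) also prove a $k^{-1/4}$ lower bound when the policies cannot depend on one player's sampled actions. That model excludes the algorithms studied here, and we do not claim that our exponent is optimal.

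**Zero-Sum Stochastic Games.** Sayin et al. (2021) prove asymptotic convergence of decentralized $Q$-learning. Wei et al. (2021) and Cai et al. (2023) give rates for gradient and mirror-descent methods.

The strongest published result we know is for the algorithm ARTD of Zhang (2026). Our exponent in $\epsilon$ equals that of ARTD, and our gains over it are in $m$ and $H$. That paper refers to its appendix for a sharper parameter dependence than the one in the table. However, ARTD's schedule takes at least order $m^2H^5\epsilon^{-4}$ rounds to reach the temperature at which its analysis certifies gap $\epsilon$. For fixed $L$, our bound is $\tilde{\mathcal O}(mH^4\epsilon^{-4})$. ARTD does not take the confidence level as an input, whereas our algorithm does.

Relative VI-SBR borrows three devices from ARTD: bounded value updates, scaling by the span of the value estimate, and an accuracy level driven by the observed Bellman residual. We add a centering step and a counting argument that removes the horizon.

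**Proof Techniques.** Our Lyapunov function modifies the regularized Nash gap of Hofbauer and Hopkins (2005). The view of randomly perturbed best responses as gradients comes from Hofbauer and Sandholm (2002); see also Abernethy et al. (2014). Poisson equations are standard in stochastic approximation (Benveniste et al., 1990), and ours is a version of the Ornstein–Uhlenbeck equation in Stein's method (Barbour, 1990).

**Organization.** Sections 2 and 3 state the results for matrix games and stochastic games. Section 4 proves Theorem 3.2, and Section 5 concludes. The appendices contain the supporting lemmas and the other proofs.

## 2 Two-Player Zero-Sum Matrix Games

Player $i\in\{1,2\}$ has an action set $\mathcal A^i$ of size $m_i\le m$, and $-i$ is its opponent. The realized rewards satisfy $R^1_k=-R^2_k\in[-1,1]$. They may be random, with a conditional law that depends only on the action pair.

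For any two payoff matrices $X=(X^1,X^2)$, not necessarily zero-sum, define
$$\mathrm{NG}_X(\pi)=\sum_{i=1,2}\Big[\max_a\,(X^i\pi^{-i})(a)-(\pi^i)^\top X^i\pi^{-i}\Big].$$
The Nash gap $\mathrm{NG}(\pi)$ is this quantity for the mean reward matrices.

**Notation.** Let $\sigma_a(x)=e^{x_a}/\sum_{a'}e^{x_{a'}}$ and $\sigma_\tau^{\bar\epsilon}(q)=\bar\epsilon\,\mathrm{Unif}+(1-\bar\epsilon)\sigma(q/\tau)$. Write $\mathrm{sp}(x)=\max x-\min x$ and $\mathrm{mid}(x)=(\max x+\min x)/2$. The letters $c,C$ and the symbols $\lesssim$ and $\mathcal O(\cdot)$ refer to positive absolute constants. In the parameter choices, $c_0$ is a sufficiently small absolute constant, and $C_0$ is a sufficiently large one chosen after $c_0$. Throughout, $\epsilon,\delta\in(0,1/2]$.

### 2.1 Algorithm

**Algorithm 1** (Leslie and Collins, 2003; Chen et al., 2024). Player $i$ starts from $q_0^i=0$ and the uniform policy $\pi_0^i$. For $k=0,\dots,K-1$:

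1. Set $\pi^i_{k+1}=\pi^i_k+\beta(\sigma_\tau^{\bar\epsilon}(q^i_k)-\pi^i_k)$.
2. Play $A_k^i\sim\pi^i_{k+1}$ and receive $R^i_k$.
3. Set $q^i_{k+1}(a)=q^i_k(a)+\alpha\mathbf 1\{a=A^i_k\}(R^i_k-q^i_k(a))$ for all $a$.

All our stepsizes are derived from an accuracy $\eta$ and a logarithmic factor $\Lambda$ through
$$\alpha=\frac{\eta^2}{144\Lambda},\qquad b_*=\frac{\alpha\eta^2}{8m}.\tag{1}$$

### 2.2 Finite-Sample Analysis

**Theorem 2.1.** *Let $\Lambda=C_0\log(m/(\epsilon\delta))$ and $\eta=c_0\epsilon/\Lambda$. Suppose both players run Algorithm 1 with $\alpha$ from (1), $\beta=b_*$, $\tau=2\eta$, and any $\bar\epsilon\in[0,\eta]$. Let $K$ be the largest integer with $(1-\beta)^K\ge\eta$. Then $K\lesssim m\Lambda^6\epsilon^{-4}$, and $\mathrm{NG}(\pi_K)\le\epsilon$ with probability at least $1-\delta$.*

The proof is in Appendix A. The choice $\bar\epsilon=0$ is allowed because the uniform initial policy keeps weight at least $\eta$ until round $K$.

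## 3 Two-Player Zero-Sum Stochastic Games

The game now has a set $\mathcal S$ of $n$ states and a transition kernel $p$. Given the history, the law of the reward and next state depends only on the current state and action pair. The mean reward of player $i$ is $R_i(s,a^i,a^{-i})$. The discount factor is $\gamma\in(0,1]$, and $H=1/(1-\gamma)$ may be infinite.

For $\gamma<1$, let $v_{\pi^1,\pi^2}(s)$ be the discounted value of player 1 under a stationary pair. Define
$$\mathrm{NG}(\pi)=\max_{s}\Big[\max_{\hat\pi^1}v_{\hat\pi^1,\pi^2}(s)-\min_{\hat\pi^2}v_{\pi^1,\hat\pi^2}(s)\Big],\qquad \overline{\mathrm{NG}}(\pi)=(1-\gamma)\,\mathrm{NG}(\pi).$$
This Nash gap dominates that of Chen et al. for every initial distribution. For $\gamma=1$, the normalized gap $\overline{\mathrm{NG}}$ is given by the first formula with long-run average rewards in place of discounted values.

### 3.1 Value Iteration with Smoothed Best Response

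For $v\in\mathbb R^n$, let $\mathcal T^i(v)(s)$ be the matrix with entries $R_i(s,a^i,a^{-i})+\gamma\sum_{s'}p(s'\mid s,a^1,a^2)v(s')$. The minimax Bellman operator $\mathcal B$ assigns to each $s$ the value of the matrix game $\mathcal T^1(v)(s)$. It is $\gamma$-Lipschitz in $\|\cdot\|_\infty$.

**Algorithm 2** (VI-SBR with exploration; Chen et al., 2024). Player $i$ starts from $v^i_0=0$, $q^i_{0,0}=0$, and uniform policies. For $t=0,\dots,T-1$:

1. For $k=0,\dots,K-1$:
   - Set $\pi^i_{t,k+1}(s)=\pi^i_{t,k}(s)+\beta(\sigma_\tau^{\bar\epsilon}(q^i_{t,k}(s))-\pi^i_{t,k}(s))$ at every state $s$.
   - Play $A^i_k\sim\pi^i_{t,k+1}(S_k)$ and observe $R^i_k$ and $S_{k+1}$.
   - Obtain $q^i_{t,k+1}$ by adding $\alpha(R^i_k+\gamma v^i_t(S_{k+1})-q^i_{t,k}(S_k,A^i_k))$ to the entry $(S_k,A^i_k)$.
2. Set $v^i_{t+1}(s)=\pi^i_{t,K}(s)^\top q^i_{t,K}(s)$ for all $s$. Carry the state, policy, and $q$-function into the next iteration.

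### 3.2 Finite-Sample Analysis

**Assumption 3.1.** *Every deterministic stationary policy pair induces an irreducible Markov chain on $\mathcal S$.*

This is the assumption of Chen et al. without aperiodicity. Let $L$ bound the expectation of $\min\{k\ge1:S_k=s\}$ over all such pairs, all initial states, and all $s$. Up to an additive one, this is the constant used by Cai et al. (2023) and Zhang (2026). The reciprocals of the mean return times sum to one, so $n\le L$.

**Theorem 3.2.** *Let $\gamma<1$ and let Assumption 3.1 hold. Put $\Lambda=C_0\log(mLH/(\epsilon\delta))$ and $\eta=c_0\epsilon/(H^4\Lambda)$. Suppose both players run Algorithm 2 with $\alpha$ from (1) and*
$$\tau=2H\eta,\quad\bar\epsilon=\eta,\quad\beta=\frac{c_0b_*}{L\Lambda+L^2\eta},\quad K=\lceil\Lambda/\beta\rceil,\quad T=\lceil H\Lambda\rceil.$$
*Then the last iterate satisfies $\mathrm{NG}(\pi_{T-1,K})\le\epsilon$ with probability at least $1-\delta$. The number of samples is*
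$$TK=\tilde{\mathcal O}\big(mLH^{17}\epsilon^{-4}+mL^2H^{13}\epsilon^{-3}\big).$$

Since $\mathrm{NG}\le2H$, taking $\delta=\epsilon/(2H)$ gives the same complexity for the expected gap.

The large power of $H$ comes from the outer loop, where errors accumulate both in $v^1+v^2$ and in the Bellman residual. The next algorithm keeps the best-response update and prevents both accumulations.

**Algorithm 3** (Relative VI-SBR). Player $i$ starts from $v^i=0$, uniform policies, $\kappa=1/32$, and $B=2$. For episodes $t=1,2,\dots$:

1. Set $B\leftarrow\max\{B,2+\mathrm{sp}(v^i)\}$, $\Lambda=C_0\log(nmBt/(\kappa\delta))$, and $\eta=c_0\kappa/(B\Lambda)$. Take $\alpha,b_*$ from (1) and $K=\lceil\Lambda/b_*\rceil$. Set all entries of $q^i$ to $\gamma\min v^i$.
2. Play the current policy $\pi^i$ until every state has supplied $2K$ transitions. After each of the first $2K$ transitions from $s$, with own action $a$, reward $R^i$, and next state $s'$, let $Y=R^i+\gamma v^i(s')$ and update, in this order,
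$$q^i(s,a)\leftarrow q^i(s,a)+\alpha(Y-q^i(s,a)),\qquad \pi^i(s)\leftarrow\pi^i(s)+b_*\big(\sigma^{\eta}_{B\eta}(q^i(s))-\pi^i(s)\big).$$
3. Let $\hat r^i(s)$ be the average of $Y$ over transitions $K+1,\dots,2K$ from $s$, minus $v^i(s)$.
4. If $\mathrm{sp}(\hat r^i)\le30\kappa$, halve $\kappa$. Otherwise set $v^i\leftarrow v^i+\kappa\,\mathrm{sign}(\hat r^i-\mathrm{mid}(\hat r^i))$, where $\mathrm{sign}(0)=0$.

The players see the same states and opposite rewards. By induction, $v^2=-v^1$, and they use the same episodes and parameters without communicating. The algorithm needs neither $L$ nor a target accuracy.

**Theorem 3.3.** *Let $\gamma\in(0,1]$, let Assumption 3.1 hold, and put $D=\min\{H,L\}$. Suppose both players run Algorithm 3. With probability at least $1-\delta$, the policies $\pi_k$ played at round $k$ satisfy*
$$\overline{\mathrm{NG}}(\pi_k)\lesssim\Big(\frac{mLD^5}{k}\Big)^{1/4}\log^{7/4}\frac{mLk}{\delta}\qquad\text{for all }k\ge1.$$

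For $\gamma<1$, the Nash gap therefore stays below $\epsilon$ after $\tilde{\mathcal O}(mLH^4D^5\epsilon^{-4})$ rounds. The factor $H^4$ comes only from the normalization. For average rewards, $\tilde{\mathcal O}(mL^6\epsilon^{-4})$ rounds suffice.

Both algorithms are also rational against stationary opponents.

**Corollary 3.4.** *If only player $i$ runs Algorithm 2 or 3 and its opponent uses a fixed stationary policy, the corresponding bound holds for player $i$'s loss relative to a best response.*

Theorem 3.3 and Corollary 3.4 are proved in Appendix C.

**Remark.** Zhang (2026) fixes only the conditional mean of the reward, not its law. To cover that model in Algorithm 3, each player privately rounds $Y$ in its $q$-update to a random endpoint of $[\gamma\min v^i-1,\ \gamma\min v^i-1+B]$, preserving the mean. The rounded target has a fixed conditional law, and the proof is unchanged.

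## 4 Proof of Theorem 3.2: A Gaussian-Smoothed Lyapunov Approach

The $q$-function has noise of order $\sqrt\alpha$, which can move the smoothed best response by $\sqrt\alpha/\tau$. Requiring this to be at most $\epsilon$ forces very small stepsizes. We instead take $\sqrt\alpha$ almost as large as $\tau$ and choose a Lyapunov function whose gradient is the best response averaged over the noise.

### 4.1 Introducing the Lyapunov Functions

For the outer loop, we use the Bellman residual $r(v)=\mathcal B(v)-v$ and the local gap
$$\mathcal L(\pi;v)=\max_s\Big\{\max_a\,[\mathcal T^1(v)(s)\pi^2(s)](a)-\min_{a'}\,[\pi^1(s)^\top\mathcal T^1(v)(s)](a')\Big\}.$$
Both $\mathcal B(v)(s)$ and $\pi^1(s)^\top\mathcal T^1(v)(s)\pi^2(s)$ lie between the minimum and the maximum inside the braces.

**Lemma 4.1.** *For all $\gamma\in(0,1]$, $\pi$, and $v$, we have $\overline{\mathrm{NG}}(\pi)\le\mathrm{sp}(r(v))+2\mathcal L(\pi;v)$.*

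*Proof.* Let $\bar R$ and $P$ be the reward vector and transition matrix of a pair $(\hat\pi^1,\pi^2)$. Then $\bar R+\gamma Pv\le v+M\mathbf 1$, where $M=\max r(v)+\mathcal L(\pi;v)$. Multiply by $(\gamma P)^k$ and sum over $k$. The discounted value is at most $v+HM\mathbf 1$, and for $\gamma=1$ the average reward is at most $M$. Pairs $(\pi^1,\hat\pi^2)$ satisfy the reverse bounds with $\min r(v)-\mathcal L(\pi;v)$ in place of $M$. Subtracting proves the claim. ∎

For the inner loop, we study a matrix-game process with random policy stepsizes. It will describe one state observed at its visit times.

Let $(\mathcal G_j)$ be a filtration and $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal G_j]$. The variables $\pi^i_j,q^i_j,\bar b_j$ are $\mathcal G_j$-measurable, and $A^i_j,Y^i_j,b_j$ are $\mathcal G_{j+1}$-measurable. Given $\mathcal G_j$, the actions $A^i_j\sim\pi^i_j$ are independent. Given also the actions, the target $Y^i_j\in[0,1]$ has a law that depends only on the action pair, with mean $X^i(A^i_j,A^{-i}_j)$. Starting from $q^i_0\in[0,1]^{m_i}$,
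$$\begin{aligned}q^i_{j+1}(a)&=q^i_j(a)+\alpha\mathbf 1\{a=A^i_j\}(Y^i_j-q^i_j(a)),\\ \pi^i_{j+1}&=\pi^i_j+b_j(w^i_{j+1}-\pi^i_j),\qquad w^i_{j+1}=\sigma^{\bar\epsilon}_\eta(q^i_{j+1}).\end{aligned}\tag{2}$$

Let $\theta_+$ and $\theta_-$ be the largest and smallest entries of $X^1+(X^2)^\top$, and let $\theta=\theta_+-\theta_-$. Write $b_{j,j'}=\sum_{l=j}^{j'-1}b_l$.

**Proposition 4.2.** *Let $\eta\in(0,1/4]$, $\bar\epsilon\in[0,\eta]$, $J\ge1$, and $\Lambda\ge\log(mJ/(\eta\delta))$, with $\alpha,b_*$ as in (1). Assume that, for all $j\le J$,*

- *(C1) $\pi^i_j(a)\ge\eta/m_i$ for all $i,a$;*
- *(C2) $b_j,\bar b_j\in[0,b_*]$, $\;|\mathbb E_jb_j-\bar b_j|\le\eta\bar b_j$, and $|\bar b_{j+1}-\bar b_j|\le b_*b_j/\eta$.*

*Then, with probability at least $1-\delta$, for all $j\le J$ and both $i$,*
$$\|q^i_j-X^i\pi^{-i}_j\|_\infty\le\eta+(1-\alpha\eta/m)^j,\tag{3}$$
$$\mathrm{NG}_X(\pi_j)\le\mathrm{NG}_X(\pi_0)\prod_{l<j}(1-b_l)+\theta+C\eta\Lambda.\tag{4}$$

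The proposition also applies when each player's targets and initial $q$-values lie in an interval of length $B$ and the temperature is $B\eta$. Mapping the intervals affinely onto $[0,1]$ leaves the policies unchanged and divides errors and gaps by $B$.

We prove the proposition in Sections 4.3–4.5. Appendix B.1 verifies its hypotheses for Algorithm 2 and obtains the following consequence.

**Lemma 4.3.** *In the setting of Theorem 3.2, let $e_t=\|v^1_t+v^2_t\|_\infty$ and $X^i_{t,s}=\mathcal T^i(v^i_t)(s)$. There is $\Delta\lesssim H\eta\Lambda$ such that, with probability at least $1-\delta$, for all $t<T$, $s$, and $i$,*
$$\|q^i_{t,K}(s)-X^i_{t,s}\pi^{-i}_{t,K}(s)\|_\infty\le\Delta,\qquad\mathrm{NG}_{X_{t,s}}(\pi_{t,K}(s))\le2e_t+\Delta.$$

### 4.2 Analysis of the Outer Loop: the $v$-Function Update

*Proof of Theorem 3.2.* Work on the event of Lemma 4.3. The entries of $X^1_{t,s}+(X^2_{t,s})^\top$ are at most $\gamma e_t$ in absolute value. Hence $e_{t+1}\le\gamma e_t+2\Delta$, and $e_t\le2H\Delta$.

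Replacing $X^2_{t,s}$ by $-(X^1_{t,s})^\top$ changes the Nash gap by at most $2e_t$. Therefore
$$\mathcal L(\pi_{t,K};v^1_t)\le4e_t+\Delta\le9H\Delta,\qquad\|v^1_{t+1}-\mathcal B(v^1_t)\|_\infty\le10H\Delta.$$

Since $\mathcal B$ is $\gamma$-Lipschitz, $\|r(v^1_{t+1})\|_\infty\le\gamma\|r(v^1_t)\|_\infty+20H\Delta$. Thus $\|r(v^1_t)\|_\infty\le\gamma^t+20H^2\Delta$. Lemma 4.1 gives
$$\mathrm{NG}(\pi_{T-1,K})\le2H\gamma^{T-1}+58H^3\Delta\le\epsilon$$
by the choice of $T$ and $\eta$. Finally, $TK=\tilde{\mathcal O}(Hm(L+L^2\eta)\eta^{-4})$, which is the stated bound. ∎

### 4.3 Analysis of the Inner Loop: the Policy Update

Products, roots, and exponentials of vectors are taken coordinatewise. For $x\in\mathbb R^d$, $\nu\in[0,1]^d$, and a standard Gaussian vector $G$, define
$$\Psi(x,\nu)=\mathbb E\log\sum_a\exp\big(x_a+\sqrt{\nu_a}\,G_a\big).$$
The symbols $\nabla$ and $\partial_a$ refer to the variable $x$. The next lemma is proved in Appendix B.2. Its constants do not depend on $d$.

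**Lemma 4.4.**

1. *$\Psi(\cdot,\nu)$ is convex, $\nabla\Psi$ is a probability vector, and $\max x\le\Psi(x,\nu)\le\max x+\log d+1/2$.*
2. *$\partial\Psi/\partial\nu_a=\frac12\partial_a^2\Psi$.*
3. *Let $\mathcal D$ be a composition of at most three directional derivatives in $(x,\nu)$, along directions of sup-norm at most one. Then $|\mathcal D\,\partial_a\Psi(x,\nu)|\lesssim\sigma_a(x)$.*

For the process (2), define
$$u^i_j=X^i\pi^{-i}_j,\qquad x^i_j=\frac{u^i_j}{\eta},\qquad y^i_j=\frac{q^i_j-u^i_j}{\eta},\qquad\nu^i_j(a)=\frac{\alpha}{2\eta^2}\mathrm{Var}(Y^i_j\mid\mathcal G_j,A^i_j=a).$$
Here $y^i_j$ is the scaled error of the $q$-function, and $\nu^i_j$ is the variance of the Gaussian with which we will compare it. Put
$$p^i_j=\nabla\Psi(x^i_j,\nu^i_j),\qquad g^i_j=(X^{-i})^\top p^{-i}_j,\qquad\xi^i_j=\langle g^i_j,\ \sigma(x^i_j+y^i_j)-p^i_j\rangle.$$
Since $g^i_j\in[0,1]^{m_i}$, we have $|\xi^i_j|\le1$.

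The Lyapunov function is $V_j=\eta\sum_i\Psi(x^i_j,\nu^i_j)-\theta_+$. Lemma 4.4(1) gives
$$\mathrm{NG}_X(\pi_j)-\theta\le V_j\le\mathrm{NG}_X(\pi_j)+C\eta\Lambda.\tag{5}$$

Given $A^i_j=a$, the first two moments of $Y^i_j$ are linear in $\pi^{-i}_j$ with coefficients in $[0,1]$. Each therefore changes by at most $b_j$ in one step. Together with Lemma 4.4(3), this gives
$$\|x^i_{j+1}-x^i_j\|_\infty\le b_j/\eta,\qquad\|\nu^i_{j+1}-\nu^i_j\|_\infty\le b_j,\qquad\|g^i_{j+1}-g^i_j\|_\infty\lesssim b_j/\eta.\tag{6}$$

**Lemma 4.5.** *For all $j<J$, we have $V_{j+1}\le(1-b_j)V_j+b_j(\xi^1_j+\xi^2_j)+Cb_j\eta\Lambda$.*

*Proof.* Expand $\Psi$ to second order in $x$ and first order in $\nu$. By Lemma 4.4 and (6),
$$V_{j+1}-V_j\le b_j\sum_i\langle g^i_j,w^i_{j+1}\rangle-b_j\sum_i\langle p^i_j,u^i_j\rangle+C(b_j^2/\eta+\eta b_j).$$
The last term is $\mathcal O(\eta b_j)$ because $b_j\le\eta^2$.

We have $\|w^i_{j+1}-\sigma(x^i_j+y^i_j)\|_1\lesssim\bar\epsilon+\alpha/\eta\lesssim\eta$. Also, $\sum_i\langle g^i_j,p^i_j\rangle=(p^1_j)^\top(X^1+(X^2)^\top)p^2_j\le\theta_+$. The first sum is thus at most $\theta_++\xi^1_j+\xi^2_j+C\eta$.

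By convexity, $\langle p^i_j,x^i_j\rangle\ge\Psi(x^i_j,\nu^i_j)-\Psi(0,\nu^i_j)$. The second sum is thus at least $V_j+\theta_+-C\eta\Lambda$. ∎

### 4.4 Analysis of the Inner Loop: the $q$-Function Update

We now show that $\xi^i_j$ is small on average. We fix a player and omit the index $i$. The first step keeps the scaled error $y_j$ bounded.

**Lemma 4.6.** *With probability at least $1-\delta/2$, inequality (3) holds for both players and all $j\le J$.*

*Proof.* Fix an action $a$ and a sign. Let $d_j=(1-\alpha\eta/m)^j$ and $Z_j=\pm(q_j(a)-u_j(a))-d_j$, so that $Z_0\le0$. The increment $W=\pm(q_{j+1}(a)-q_j(a))$ satisfies
$$|W|\le\alpha,\qquad\mathbb E_jW=-\alpha\pi_j(a)(Z_j+d_j),\qquad\mathbb E_jW^2\le\alpha^2\pi_j(a).$$
By (C1), $Z_{j+1}-Z_j\le W+b_*+\alpha\pi_j(a)d_j$.

Take $\lambda=\eta/(4\alpha)$ and $\omega=\lambda b_*=\eta^3/(32m)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E_je^{\lambda(Z_{j+1}-Z_j)}\le\exp\big(\omega+\pi_j(a)(\eta^2/16-\eta Z_j/4)\big).$$
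If $Z_j\ge\eta/2$, the right side is at most $e^{-\omega}$. Otherwise, $Z_{j+1}\le\eta/2+3\alpha\le3\eta/4$. Hence
$$\mathbb Ee^{\lambda Z_{j+1}}\le e^{-\omega}\,\mathbb Ee^{\lambda Z_j}+e^{3\lambda\eta/4},$$
and by induction $\mathbb Ee^{\lambda Z_j}\le(2/\omega)e^{3\lambda\eta/4}$.

Markov's inequality gives $\mathbb P(Z_j>\eta)\le64m\eta^{-3}e^{-9\Lambda}$. A union bound over at most $4mJ$ choices of player, action, sign, and $j\ge1$ completes the proof. ∎

Let $j_0=\lceil m\log(1/\eta)/(\alpha\eta)\rceil$. On the event of Lemma 4.6, $\|y_j\|_\infty\le2$ for $j_0\le j\le J$. Let $j_1$ be the first $j\ge j_0$ with $b_{j_0,j}\ge\eta$, or infinity if there is none.

The entry $q_j(a)$ is updated with probability $\pi_j(a)$, and its influence on the best response is of order $\sigma_a(x_j)$. The cost of infrequent updates is therefore measured by
$$\chi_j=\sum_a\frac{\sigma_a(x_j)}{\pi_j(a)}.$$
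A large ratio makes $\pi_j(a)$ grow quickly, so $\chi_j$ cannot stay large.

**Lemma 4.7.** *On the event of Lemma 4.6, the following hold for $j_1\le j\le j'\le J$.*

1. *$\sigma_a(x_j)/\pi_j(a)\le C_1/\eta$ for all $a$, where $C_1$ is an absolute constant.*
2. *$\|\log\pi_{j+1}-\log\pi_j\|_\infty\lesssim b_j/\eta$ if $j<J$.*
3. *$\sum_{l=j}^{j'-1}b_l\chi_l\lesssim m(\Lambda+b_{j,j'})$.*

*Proof.* For $j_0\le j<J$, the bound $\|y_{j+1}\|_\infty\le2$ implies
$$c\,\sigma_a(x_{j+1})\le w_{j+1}(a)\le\eta/m_i+C\sigma_a(x_{j+1}).$$
By (6), $\sigma_a(x_{j+1})/\sigma_a(x_j)$ lies between $e^{-2b_j/\eta}$ and $e^{2b_j/\eta}$. Thus $\psi_j=\pi_j(a)/\sigma_a(x_j)$ satisfies
$$\psi_{j+1}\ge(1-3b_j/\eta)\psi_j+cb_j.$$
Iterating gives $\psi_j\ge(c\eta/3)(1-e^{-3b_{j_0,j}/\eta})$, which proves part 1.

For $j\ge j_1$, part 1 and (C1) give $z:=w_{j+1}(a)/\pi_j(a)\lesssim1/\eta$. Part 2 follows from $\pi_{j+1}(a)/\pi_j(a)=1-b_j+b_jz$. This ratio is at least $(1-b_j)(1+b_jz)$, and $b_jz\lesssim1$. Hence
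$$\log\pi_{j+1}(a)-\log\pi_j(a)\ge-2b_j+c\,b_j\,\sigma_a(x_j)/\pi_j(a).$$
Sum over the time interval and over $a$. Since $\log(\pi_{j'}(a)/\pi_j(a))\le\log(m/\eta)\le\Lambda$, part 3 follows. ∎

We compare $y_j$ with an Ornstein–Uhlenbeck process whose $a$-th coordinate has rate $\pi_a$ and stationary variance $\nu_a$. Given $\|g\|_\infty\le1$ and a positive vector $\pi$, let $f(x,\nu)=\langle g,\nabla\Psi(x,\nu)\rangle$ and
$$h(y;x,\nu,g,\pi)=\int_0^\infty\Big[f\big(x+e^{-t\pi}y,\ (1-e^{-2t\pi})\nu\big)-f(x,\nu)\Big]dt.$$
This function solves the associated Poisson equation. The next lemma is proved in Appendix B.3.

**Lemma 4.8.** *Let $\|y\|_\infty\le3$ and $\chi=\sum_a\sigma_a(x)/\pi_a$.*

1. *$\sum_a\pi_a(\nu_a\partial^2_{y_a}h-y_a\partial_{y_a}h)=-\langle g,\sigma(x+y)-\nabla\Psi(x,\nu)\rangle$.*
2. *$|\partial^k_{y_a}h|\lesssim\sigma_a(x)/\pi_a$ for $k=1,2,3$.*
3. *$|h|\lesssim\chi$. The same bound holds for the derivative of $h$ in $(y,x,\nu,g,\log\pi)$ along any direction of sup-norm at most one.*

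We can now prove the central estimate.

**Lemma 4.9.** *With probability at least $1-\delta$, the event of Lemma 4.6 holds and, for both players and all $0\le j\le j'\le J$,*
$$\Big|\sum_{l=j}^{j'-1}b_l\xi_l\Big|\lesssim\eta(\Lambda+b_{j,j'}).$$

*Proof.* We use a form of Freedman's inequality. Let $Z_l$ be $\mathcal G_{l+1}$-measurable with $\lambda|Z_l|\le1$ for a constant $\lambda>0$. With probability at least $1-\delta/32$, for all $j\le j'\le J$,
$$\Big|\sum_{l=j}^{j'-1}(Z_l-\mathbb E_lZ_l)\Big|\le\lambda\sum_{l=j}^{j'-1}\mathbb E_lZ_l^2+\frac{3\Lambda}{\lambda}.\tag{7}$$
Indeed, $\mathbb E_le^{\pm\lambda Z_l}\le\exp(\pm\lambda\mathbb E_lZ_l+\lambda^2\mathbb E_lZ_l^2)$. Apply the maximal inequality to the resulting supermartingales, for each sign and starting index. The failure probability is at most $2Je^{-3\Lambda}\le\delta/32$.

We apply (7) three times per player. Each time, we multiply $Z_l$ by the indicator that $\|y_l\|_\infty\le2$ and $\max_a\sigma_a(x_l)/\pi_l(a)\le C_1/\eta$. This indicator is $\mathcal G_l$-measurable. On the event of Lemma 4.6, it equals one for $j_1\le l\le J$. The total failure probability is less than $\delta$.

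Indices $l<j_1$ contribute at most $b_*(j_0+1)+\eta\lesssim\eta\Lambda$ to the sum. We may therefore assume $j\ge j_1$. All sums below run over $j\le l<j'$, and $N=\Lambda+b_{j,j'}$.

**Step 1: replacing $b_l$ by $\bar b_l$.** Take $Z_l=b_l(1+\chi_l/m)$, which lies in $[0,Cb_*/\eta]$, and $\lambda=\eta/(2Cb_*)$. Then (7) gives $\sum\mathbb E_lZ_l\le2\sum Z_l+\mathcal O(\Lambda)$. By (C2) and Lemma 4.7(3),
$$\sum\bar b_l(1+\chi_l/m)\lesssim N.\tag{8}$$
Next take $Z_l=b_l\xi_l$ and $\lambda=1/\eta$. By (7), (8), and (C2),
$$\Big|\sum(b_l-\bar b_l)\xi_l\Big|\lesssim(b_*/\eta+\eta)\sum\bar b_l+\eta\Lambda\lesssim\eta N.\tag{9}$$

**Step 2: applying the Poisson equation.** Write $h_l=h(\,\cdot\,;x_l,\nu_l,g_l,\pi_l)$ and $\tilde y_l=(q_{l+1}-u_l)/\eta$. From now on, let
$$Z_l=\frac{\bar b_l}{\alpha}\big(h_l(\tilde y_l)-h_l(y_l)\big).$$
Given $\mathcal G_l$ and $A_l=a$, only coordinate $a$ of $\tilde y_l-y_l$ can be nonzero. That coordinate is at most $\alpha/\eta$ in absolute value. Its mean is $-\alpha y_l(a)$ and its second moment is $2\alpha\nu_l(a)+\alpha^2y_l(a)^2$.

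Expand $h_l$ to third order in this coordinate and average over $a\sim\pi_l$. The weights $\pi_l(a)$ cancel the denominators in Lemma 4.8(2). By Lemma 4.8(1) and $\alpha\le\eta^2$,
$$\mathbb E_lZ_l=-\bar b_l\xi_l+\mathcal O\big(\bar b_l(\alpha+\alpha^2/\eta^3)\big)=-\bar b_l\xi_l+\mathcal O(\eta\bar b_l).\tag{10}$$

**Step 3: the martingale term.** Lemma 4.8(2) gives
$$|Z_l|\lesssim\frac{\bar b_l\,\sigma_{A_l}(x_l)}{\eta\,\pi_l(A_l)}\lesssim\frac{b_*}{\eta^2}\le\eta,\qquad\mathbb E_lZ_l^2\lesssim\frac{\bar b_l^2\chi_l}{\eta^2}\le\frac{\alpha\bar b_l\chi_l}{m}.$$
Using (7) with $\lambda=c/\eta$ and then (8), we obtain $|\sum(Z_l-\mathbb E_lZ_l)|\lesssim\eta N$.

**Step 4: telescoping.** Let $U_l=\bar b_lh_l(y_l)/\alpha$. By (6) and Lemma 4.7(2), the arguments $(y,x,\nu,g,\log\pi)$ of $h_l(\tilde y_l)$ and $h_{l+1}(y_{l+1})$ differ by $\mathcal O(b_l/\eta)$ in sup-norm. Along the segment between them, $\chi\lesssim\chi_l$. Lemma 4.8(3) and (C2) therefore give
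$$|Z_l-(U_{l+1}-U_l)|\lesssim\frac{b_*b_l\chi_l}{\alpha\eta}\le\frac{\eta\,b_l\chi_l}{m}.$$
Also, $|U_l|\lesssim(b_*/\alpha)(m/\eta)\le\eta$. By Lemma 4.7(3), $|\sum Z_l|\lesssim\eta N$.

Steps 3 and 4 give $|\sum\mathbb E_lZ_l|\lesssim\eta N$. Combining this with (8), (9), and (10) proves the lemma. ∎

### 4.5 Solving the Lyapunov Drift Inequality

*Proof of Proposition 4.2.* Work on the event of Lemma 4.9, where (3) holds, and fix $j\le J$. Put
$$\Gamma_k=\prod_{l=k}^{j-1}(1-b_l),\qquad E_k=\sum_{l=k}^{j-1}b_l(\xi^1_l+\xi^2_l).$$
Iterate Lemma 4.5 and sum by parts, using $\Gamma_{k+1}-\Gamma_k=b_k\Gamma_{k+1}$. This gives
$$V_j\le\Gamma_0V_0+\Gamma_0E_0+\sum_{k<j}b_k\Gamma_{k+1}E_k+C\eta\Lambda.$$
We have $|E_k|\lesssim\eta\Lambda(1+b_{k,j})$, $\Gamma_0\le e^{-b_{0,j}}$, and $\Gamma_{k+1}\le e^{1-b_{k,j}}$. Since $(1+z)e^{-z}$ decreases on $[0,\infty)$,
$$\sum_{k<j}b_k(1+b_{k,j})e^{-b_{k,j}}\le\int_0^\infty(1+z)e^{-z}dz=2.$$
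Hence $V_j\le\Gamma_0V_0+C\eta\Lambda$, and (5) yields (4). ∎

## 5 Conclusion

The exponent in the sample complexity of VI-SBR can be reduced from eight to four without changing its updates. With a centered and bounded value update, best-response-based learning also achieves a guarantee at every round, with sample complexity linear in the number of actions and a normalized gap bound that is uniform in the discount factor.

Two questions remain open. We have not proved a lower bound for VI-SBR, so other stepsizes might give a smaller exponent. We also do not know the best possible power of $\min\{H,L\}$ in Theorem 3.3.

# Appendices

## A Proof of Theorem 2.1

Rescale the rewards from $[-1,1]$ to $[0,1]$. The pair $(\pi_{j+1},q_j)$ of Algorithm 1 is then the $j$-th iterate of (2), with $b_j=\bar b_j=b_*$ and $\theta=0$. Condition (C2) is immediate. Condition (C1) holds for $j\le K$ because every action retains probability at least $(1-\beta)^j/m_i\ge\eta/m_i$.

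We have $K\le\log(1/\eta)/\beta\lesssim m\Lambda^6\epsilon^{-4}$, so $\Lambda\ge\log(mK/(\eta\delta))$ when $C_0$ is large. Since $(1-\beta)^{K-1}\le4\eta$, inequality (4) gives $\mathrm{NG}(\pi_K)\le C\eta\Lambda\le\epsilon$. ∎

## B Details for the Proof of Theorem 3.2

### B.1 Proof of Lemma 4.3

We first record standard hitting-time bounds.

**Lemma B.1.** *Let $\Lambda\ge1$ and $\ell_*=\lceil15L\Lambda\rceil$. Under any history-dependent, possibly correlated choice of actions, the waiting time $\ell$ until the next visit to a given state satisfies*
$$\mathbb E\ell\le L,\qquad\mathbb E(\ell-k)_+\le L\,\mathbb P(\ell>k),\qquad\mathbb E\binom\ell2\le L\,\mathbb E\ell,\qquad\mathbb P(\ell>\ell_*)\le e^{-2\Lambda}.$$

*Proof.* Let one controller choose both actions to maximize the hitting time. This is a finite stochastic shortest path problem in which every deterministic stationary policy reaches the target. In such a problem, the optimal value satisfies the Bellman equation and is attained by a deterministic stationary policy (Bertsekas and Tsitsiklis, 1991). It is therefore at most $L$. The Bellman equation and optional stopping extend this bound to every way of choosing actions.

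Restarting at time $k$ gives the second bound, and summing it over $k\ge1$ gives the third. By Markov's inequality, each block of $\lceil2L\rceil\le3L$ steps contains a visit with conditional probability at least $1/2$. Hence $\mathbb P(\ell>\ell_*)\le2^{-\lfloor5\Lambda\rfloor}\le e^{-2\Lambda}$. ∎

Fix a state $s$ and a stationary pair $\pi$ with transition matrix $P$. Let $\rho(\pi)\in[1,L]$ be the mean return time to $s$. Let $\phi\in[0,L]^n$ be the vector of mean hitting times of $s$, with $\phi(s)=0$. Then $(P\phi-\phi)(s')=\rho(\pi)\mathbf 1\{s'=s\}-1$.

Consider another trajectory started at $s$, with return time $\ell$. Suppose its conditional transition law at step $k$ is within total variation $d_k$ of $P(S_k,\cdot)$. Optional stopping for $\phi(S_k)$, with $\phi(S_0)=\phi(S_\ell)=0$, gives
$$|\mathbb E\ell-\rho(\pi)|\le L\,\mathbb E\sum_{k<\ell}d_k.\tag{11}$$

**The process at visit times.** For large $C_0$, we have $\Lambda\ge\log(4nTmKL/(\eta\delta))$. By induction, all values, $q$-values, and targets of Algorithm 2 lie in $[-H,H]$. We rescale this interval to $[0,1]$.

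Fix $t$ and $s$, condition on the history before iteration $t$, and imagine that its inner loop continues forever. Let $k_0<k_1<\cdots$ be the visit times of $s$, and let $\ell_j=k_{j+1}-k_j$. Let $\mathcal G_j$ be the history before the actions at time $k_j$.

Between visits, $q(s)$ is constant. Hence $(\pi_{t,k_j+1}(s),q_{t,k_j}(s))$ follows (2) with stepsize $1-(1-\beta)^{\ell_j}$. Define
$$b_j=1-(1-\beta)^{\min\{\ell_j,\ell_*\}},\qquad\bar b_j=\beta\rho(\pi_{t,k_j+1}).$$
At the first $j$ with $\ell_j>\ell_*$, perform (2) with the truncated stepsize $b_j$. After that, continue (2) with fresh samples and $b_l=\bar b_l=\bar b_j$. This defines a process that agrees with the algorithm until the first long excursion. It suffices to check (C2) up to that excursion, since it is trivial afterwards.

**Verifying the hypotheses.** Condition (C1) holds because $\bar\epsilon=\eta$. For small $c_0$, we have $b_j,\bar b_j\le\beta\ell_*\le b_*$ and $\beta L^2\le c_0b_*/\eta\le c_0\eta$.

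In $k$ steps, each policy moves by at most $1-(1-\beta)^k\le\beta k$ in total variation at every state. By (11) with $d_k=2\beta k$ and Lemma B.1,
$$|\beta\,\mathbb E_j\ell_j-\bar b_j|\le2\beta^2L^2\,\mathbb E_j\ell_j.$$
In particular, $\beta\,\mathbb E_j\ell_j\le2\bar b_j$. Moreover,
$$0\le\beta\,\mathbb E_j\ell_j-\mathbb E_jb_j\le\beta^2\,\mathbb E_j\binom{\ell_j}{2}+\beta\,\mathbb E_j(\ell_j-\ell_*)_+\le\beta^2L\,\mathbb E_j\ell_j+\beta\eta/4.$$
Since $\bar b_j\ge\beta$, these bounds give $|\mathbb E_jb_j-\bar b_j|\le(6c_0+1/4)\eta\bar b_j\le\eta\bar b_j$.

If $\ell_j\le\ell_*$, apply (11) to the stationary pairs at two consecutive visits, with $d_k=2b_j$. This gives $|\bar b_{j+1}-\bar b_j|\le2\beta L^2b_j\le b_*b_j/\eta$. Otherwise $\bar b_{j+1}=\bar b_j$. Thus (C2) holds.

**Returning to time $K$.** Apply Proposition 4.2 with $J=K$ and failure probability $\delta/(2nT)$. Outside a further event of probability $(K+1)e^{-2\Lambda}\le\delta/(2nT)$, all of $k_0,\ell_0,\dots,\ell_{K-1}$ are at most $\ell_*$.

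Let $j$ be the first index with $k_j\ge K$. Then $K\ge j\ge K/\ell_*-1\ge\Lambda/b_*-1$. It follows that
$$(1-\alpha\eta/m)^j\le\eta,\qquad\prod_{l<j}(1-b_l)\le(1-\beta)^{K-\ell_*}\lesssim\eta.$$
The $j$-th $q$-iterate equals $q_{t,K}(s)$. For each player, the $j$-th policy is within total variation $b_*$ of $\pi^i_{t,K}(s)$, which changes the left sides of (3) and (4) by $\mathcal O(b_*)$. In the original scale, $\theta\le2e_t$. Undoing the scaling and taking a union bound over $(t,s)$ proves Lemma 4.3. ∎

### B.2 Proof of Lemma 4.4

Log-sum-exp is convex with gradient $\sigma$. Jensen's inequality gives $\max x\le\Psi(x,\nu)\le\log\sum_ae^{x_a+\nu_a/2}$. This proves part 1. Part 2 is the heat equation, which follows from Gaussian integration by parts and extends to $\nu_a=0$ by continuity.

For part 3, use $\partial_{a'}\sigma_a=\sigma_a(\mathbf 1\{a=a'\}-\sigma_{a'})$. Differentiating a monomial $M$ of degree $k$ in the entries of $\sigma$ produces monomials of degree at most $k+1$. Their absolute values, summed also over $a'$, total at most $2kM$. By induction,
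$$\sum_{a_1,\dots,a_k}|\partial_{a_1}\cdots\partial_{a_k}\sigma_a|\le2^kk!\,\sigma_a.$$
By part 2, $\mathcal D$ acts as a combination of $x$-derivatives of order at most six with bounded coefficients. Hence $|\mathcal D\,\partial_a\Psi(x,\nu)|\lesssim\mathbb E\,\sigma_a(x+\sqrt\nu G)$.

Finally, Jensen's inequality gives $\sigma_a(x+z)\le\sigma_a(x)\exp(z_a-\langle\sigma(x),z\rangle)$. For $z=\sqrt\nu G$, the exponent is a centered Gaussian with variance at most two. The expectation is therefore at most $e\,\sigma_a(x)$. ∎

### B.3 Proof of Lemma 4.8

Shifting $x$ by at most 3 in sup-norm changes $\sigma_a(x)$ by a factor of at most $e^6$. The $k$-th derivative in $y_a$ of the integrand defining $h$ is $e^{-kt\pi_a}\partial_a^kf$. By Lemma 4.4(3), it is $\mathcal O(e^{-t\pi_a}\sigma_a(x))$. Integrating in $t$ proves part 2.

By Lemma 4.4(2), the integrand equals
$$\int_0^1\sum_a\Big[e^{-t\pi_a}y_a\,\partial_af-\tfrac12e^{-2t\pi_a}\nu_a\,\partial_a^2f\Big]\big(x+\lambda e^{-t\pi}y,\ (1-\lambda e^{-2t\pi})\nu\big)\,d\lambda.$$
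The derivative of $e^{-t\pi_a}$ in $\log\pi_a$ has absolute value $t\pi_ae^{-t\pi_a}\le e^{-t\pi_a/2}$. Consequently, along any direction allowed in part 3, the two arguments of $f$ have bounded derivatives in sup-norm. The coefficients in the $a$-th summand, and their derivatives, are $\mathcal O(e^{-t\pi_a/2})$. Also, $f$ is linear in $g$.

By Lemma 4.4(3), the $a$-th summand and its directional derivative are thus $\mathcal O(e^{-t\pi_a/2}\sigma_a(x))$. Integrating proves part 3. These bounds also justify differentiation under the integral.

For part 1, Lemma 4.4(2) shows that applying $\sum_a\pi_a(\nu_a\partial^2_{y_a}-y_a\partial_{y_a})$ to the integrand gives its derivative in $t$. The integral of this derivative is $f(x,\nu)-f(x+y,0)$, and $f(x+y,0)=\langle g,\sigma(x+y)\rangle$. ∎

## C Proof of Theorem 3.3

Write $v_t$ for player 1's value function in episode $t$, $\hat r_t$ for its residual estimate, and $r_t=r(v_t)$. Parameters without an index are those of the current episode.

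### C.1 Analysis of the Inner Loop

**Lemma C.1.** *With probability at least $1-\delta$, every episode $t$ has the following properties.*

1. *During the episode, $\mathcal L(\pi;v_t)$ exceeds its initial value by at most $\kappa$. At the end, it is at most $\kappa/2$.*
2. *$\|\hat r_t-r_t\|_\infty\le\kappa$.*
3. *The episode lasts $\mathcal O(L\Lambda K)$ rounds.*

*Proof.* Condition on the start of the episode, fix $s$, and put $\delta'=\delta/(8nt^2)$. For large $C_0$, we have $\Lambda\ge\log(2mK/(\eta\delta'))$.

Each player's targets and initial $q$-values lie in an interval of length $B$. After rescaling, the updates at $s$ follow (2) with $b_j=\bar b_j=b_*$. We have $\theta=0$ because $v^2=-v^1$. The parameter $\eta$ never increases between episodes, so (C1) holds.

Apply Proposition 4.2 with $J=2K$ and failure probability $\delta'$. The gap at $s$ never exceeds its initial value by more than $CB\eta\Lambda$. From the $K$-th update on, it is at most $2Be^{-\Lambda}+CB\eta\Lambda\le\kappa/2$. This proves part 1.

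Each target averaged in $\hat r_t(s)$ therefore has conditional mean within $\kappa/2$ of $\mathcal B(v_t)(s)$. By the Azuma–Hoeffding inequality, the average of the targets differs from the average of their conditional means by at most $B\sqrt{\Lambda/K}\le\kappa/2$, except with probability $2e^{-2\Lambda}\le\delta'$. This proves part 2.

By Lemma B.1, the first $2K$ waiting times for $s$ are all at most $\lceil15L\Lambda\rceil$, except with probability $2Ke^{-2\Lambda}\le\delta'$. This proves part 3. The total failure probability is at most $\sum_t3\delta/(8t^2)<\delta$. ∎

From now on, we work on this event.

### C.2 Analysis of the Outer Loop

The next lemma bounds the distance between value functions in terms of their residuals. Zurek and Chen (2026) use an error bound of this type for average-reward MDPs.

**Lemma C.2.** *For all $v,v'$, we have $\mathrm{sp}(v-v')\le D\,\mathrm{sp}(r(v)-r(v'))$.*

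*Proof.* Let $d=v-v'$. The number $\mathcal B(v)(s)-\mathcal B(v')(s)$ lies between the smallest and largest entries of $\mathcal T^1(v)(s)-\mathcal T^1(v')(s)$. It therefore equals $\gamma(Pd)(s)$, where each row of $P$ is a mixture of the transition laws available at that state. Put $F=d-\gamma Pd=r(v')-r(v)$.

Adding a constant to $d$ changes neither $\mathrm{sp}(d)$ nor $\mathrm{sp}(F)$. We may thus assume $\min d=d(s)=0$ for some $s$. Then $F(s)\le0$, and so
$$0\le d\le\mathrm{sp}(F)\mathbf 1+\gamma Pd.$$
If $\gamma<1$, taking maxima gives $\max d\le H\,\mathrm{sp}(F)$. For every $\gamma\le1$, iterating until the chain $P$ hits $s$ gives $\max d\le L\,\mathrm{sp}(F)$ by Lemma B.1. ∎

Call an episode a *moving episode* if it does not halve $\kappa$. A *stage* is a maximal run of episodes with the same $\kappa$.

**Lemma C.3.** *Every episode satisfies $\mathrm{sp}(r_t)\le64\kappa$, and every stage contains at most $128D+3$ episodes.*

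*Proof.* We first show that, in a moving episode,
$$r_{t+1}(s)>\mathrm{mid}(r_t)+4\kappa\quad\Longrightarrow\quad v_{t+1}(s)=v_t(s)+\kappa\ \text{ and }\ r_t(s)\ge r_{t+1}(s).\tag{12}$$
Both $v_t$ and $\mathcal B(v_t)$ change by at most $\kappa$, so the hypothesis gives $r_t(s)>\mathrm{mid}(r_t)+2\kappa$. By Lemma C.1(2), $\hat r_t(s)>\mathrm{mid}(\hat r_t)$. Hence $v_t(s)$ rises by exactly $\kappa$, while $\mathcal B(v_t)(s)$ rises by at most $\kappa$. This proves (12). The symmetric statement holds when $r_{t+1}(s)<\mathrm{mid}(r_t)-4\kappa$.

A moving episode has $\mathrm{sp}(r_t)>28\kappa$. By (12) and its counterpart,
$$[\min r_{t+1},\max r_{t+1}]\subseteq[\min r_t,\max r_t].\tag{13}$$
An episode that halves $\kappa$ has $\mathrm{sp}(r_t)\le32\kappa$ and leaves $v_t$ unchanged. Initially $\mathrm{sp}(r_1)\le2=64\kappa$. The first claim follows by induction.

Now let $t_0<t_1$ be moving episodes of one stage with $\mathrm{sp}(r_{t_0})-\mathrm{sp}(r_{t_1})\le18\kappa$. For $t_0\le t<t_1$, (13) gives $|\mathrm{mid}(r_t)-\mathrm{mid}(r_{t_1})|\le9\kappa$. Since $\mathrm{sp}(r_{t_1})>28\kappa$, we get $\max r_{t_1}>\mathrm{mid}(r_t)+5\kappa$.

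Apply (12) backward from $t_1$. A state that maximizes $r_{t_1}$ was raised in each of the episodes $t_0,\dots,t_1-1$. Likewise, a state that minimizes $r_{t_1}$ was lowered in each of them. By Lemma C.2,
$$2\kappa(t_1-t_0)\le\mathrm{sp}(v_{t_1}-v_{t_0})\le128D\kappa.$$
Thus each of the ranges $\mathrm{sp}(r_t)\in(28\kappa,46\kappa]$ and $\mathrm{sp}(r_t)\in(46\kappa,64\kappa]$ contains at most $64D+1$ moving episodes of the stage. Adding the one episode that halves $\kappa$ proves the second claim. ∎

### C.3 Bounding the Nash Gap

At the start of the first episode, $\mathcal L(\pi;v_1)\le2=64\kappa$. Each episode ends with local gap at most $\kappa/2$. It then either halves $\kappa$ or changes $v_t$ by at most $\kappa$, which increases the local gap by at most $2\kappa$. By Lemma C.1(1), $\mathcal L(\pi_k;v_t)\le65\kappa$ at every round. Lemmas 4.1 and C.3 give
$$\overline{\mathrm{NG}}(\pi_k)\le194\kappa.\tag{14}$$

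It remains to relate $\kappa$ to $k$. Lemma C.2 with $v'=0$ gives $\mathrm{sp}(v_t)\le4D$, so $B\le6D$. Lemma C.3 gives $t\lesssim D\log(1/\kappa)$. Since $n,D\le L$, we have $\Lambda\lesssim\log(mL/(\kappa\delta))$.

By (1) and Lemma C.1(3), an episode lasts $\mathcal O(mLD^4\Lambda^7\kappa^{-4})$ rounds. Each stage has $\mathcal O(D)$ episodes, and $\kappa$ halves between stages. Every round $k$ played with parameter $\kappa$ therefore satisfies
$$k\lesssim mLD^5\kappa^{-4}\log^7\frac{mL}{\kappa\delta}.$$
If $\kappa\le1/k$, the theorem follows directly from (14). Otherwise, the logarithm is at most $\log(mLk/\delta)$. Solving for $\kappa$ and substituting into (14) proves Theorem 3.3. ∎

### C.4 Proof of Corollary 3.4

We use the reduction of Sayin et al. (2021), also used by Chen et al. Absorb the opponent's stationary policy into the law of the reward and next state, and give the opponent a single action. The new game has random rewards, which our model allows. By Lemma B.1, its hitting times are at most $L$.

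Player $i$'s iterates have the same law as under self-play in this game, and the Nash gap of this game equals player $i$'s loss relative to a best response. Theorems 3.2 and 3.3 now apply. ∎
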